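\documentclass[conference,letterpaper]{IEEEtran}

\usepackage{amsthm}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,mathtools,booktabs,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Tnw}{T_{\mathrm{nw}}}
\newcommand{\Teq}{T_{\mathrm{eq}}}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\allowdisplaybreaks

\begin{document}

\title{Exact No-Wait Threshold and Complexity of Transmission and Computing Scheduling for Status Update with Deterministic Service Times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a status update system with mobile edge computing (MEC), a packet lowers the age of information (AoI) only after it has been both transmitted and computed. We minimize the average AoI when $N$ packets with known positive transmission and computing times must all be served, in a given order, before a deadline. Gong, Kuang and Chen gave a closed-form schedule for long deadlines and asked when no-wait computing is optimal. This paper treats every feasible deadline. Firstly, no-wait computing is shown to be optimal if and only if the deadline reaches a threshold, which can be computed in $O(N^2)$ operations. From this threshold on, a water-filling schedule is globally optimal. Secondly, whenever no-wait computing is feasible, the best no-wait schedule is within a factor of two of the optimum, and this factor is tight. Finally, the general problem is proved to be NP-hard, even with equal transmission times, and we give a fully polynomial-time approximation scheme as well as an exact pseudo-polynomial algorithm for integer data. Numerical examples show that waiting at the server can be optimal even when it is avoidable.
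\end{abstract}

\section{Introduction}
Real-time monitoring and control rely on fresh data, and freshness is commonly measured by the age of information (AoI)~\cite{kaul}. When the status has to be extracted from raw data, the work can be handed to a nearby server by mobile edge computing (MEC)~\cite{mao}. Each update then passes through a channel and a server that run in parallel. Sending a packet early frees the channel for later packets, but the packet may grow stale in the buffer of the server. A basic question is when such waiting pays off.

Much of the work on AoI with computing assumes random service times. Waiting and preemption at a cloud server were optimized in~\cite{cloud}, and tandem transmission and computing queues were analyzed in~\cite{zou,kuang}. For a source that generates packets at will, threshold policies for the average AoI were proposed in~\cite{zhu1}, and the average peak AoI was minimized in~\cite{zhu2}. Among deterministic models, Ref.~\cite{he} proved the NP-hardness of scheduling several links that share a channel. Refs.~\cite{arafa1,arafa2} solved the offline problem for an energy harvesting half-duplex relay, where packets never need to wait at the relay.

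The closest work is that of Gong, Kuang and Chen~\cite{gong}, whose model we adopt. They found the smallest feasible deadline $T_{\min}$ and the smallest deadline $\Tnw$ at which \emph{no-wait computing}, i.e., computing every packet on arrival, is feasible. They showed that the problem restricted to no-wait schedules is convex. Their main result~\cite[Prop.~3]{gong} is that its solution has equal peak ages once the deadline reaches a value $\Teq$. Optimality among all schedules was inferred there rather than proved, since the sufficient condition in~\cite[Lemma~2]{gong} involves the unknown optimal schedule. They left open a necessary and sufficient condition for the optimality of no-wait computing, and the form of the solution below $\Teq$.

In this paper, we answer both questions for the original nonconvex problem. We describe an optimal schedule for every feasible deadline (Proposition~\ref{prop:structure}). Our main result is that no-wait computing is optimal exactly when the deadline is at least a threshold $T^*\in[\Tnw,\Teq]$, obtained from at most $N-2$ scalar equations (Proposition~\ref{prop:threshold} and Corollary~\ref{coro:explicit}). The ratio $\Teq/T^*$ can approach $N$. We then show that the best no-wait schedule, when one exists, loses at most a tight factor of two (Proposition~\ref{prop:two}). Below $T^*$ the problem is NP-hard although the packet order is fixed (Proposition~\ref{prop:hard}), but it has a fully polynomial-time approximation scheme (FPTAS) (Proposition~\ref{prop:alg}).

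Several of our tools are known. Peak ages were used as variables in~\cite{arafa1,gong}, and water-filling is standard~\cite{boyd}. Encoding binary choices by concave quadratic terms goes back at least to~\cite{sahni}; see also~\cite{more} on concave knapsack problems. Rounding followed by dynamic programming is the classical route to an FPTAS~\cite{ibarra}.

\section{System Model}
A source sends packets $1,\dots,N$, with $N\ge2$, to an edge server in this order. Packet $k$ is generated at time $t_k$ and immediately occupies the channel for a time $T_k>0$. Its computing starts at time $c_k$, lasts $C_k>0$, and ends with its delivery at $d_k=c_k+C_k$. The channel and the server each handle one packet at a time, and no packet is dropped.

The AoI is $\Delta(t)=t-U(t)$, where $U(t)$ is the generation time of the last delivered packet. The initial age is $\Delta_0\ge0$, and we put $t_0=-\Delta_0$. For a deadline $T$, the average AoI is $\Delta_T/T$ with $\Delta_T=\int_0^T\Delta(t)\,\mathrm dt$. The problem posed in~\cite{gong} is
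\begin{subequations}\label{eq:prob}
\begin{align}
\min_{t,c}\quad&\Delta_T\\
\mathrm{s.t.}\quad&t_1\ge0,\quad c_N+C_N\le T,\\
&t_k\ge t_{k-1}+T_{k-1},\quad 2\le k\le N,\\
&c_k\ge c_{k-1}+C_{k-1},\quad 2\le k\le N,\\
&c_k\ge t_k+T_k,\quad 1\le k\le N.
\end{align}
\end{subequations}
We denote its optimal value by $\Delta_T^*$.

Two expressions for $\Delta_T$ will be used. Since $U$ jumps by $t_k-t_{k-1}$ at time $d_k$,
\begin{align}
\Delta_T=\frac{T^2}{2}+\Delta_0T-\sum_{k=1}^N(t_k-t_{k-1})(T-d_k).\label{eq:bilinear}
\end{align}
Let $x_k=d_k-t_{k-1}$ be the $k$-th peak age, with $d_{N+1}=T$, and let $y_k=d_k-t_k$, with $y_0=\Delta_0$. The age rises with unit slope from $y_{k-1}$ to $x_k$, so
\begin{align}
2\Delta_T=\sum_{k=1}^{N+1}x_k^2-\sum_{k=1}^Ny_k^2-\Delta_0^2.\label{eq:squares}
\end{align}

Denote $S_k=T_k+C_k$, $M_k=\max\{C_{k-1},T_k\}$, and
\begin{align*}
L_k&=\sum_{i=1}^kT_i+\sum_{j=k}^NC_j,\quad 1\le k\le N,\\
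A_k&=T_{k-1}+M_k+C_k,\quad 2\le k\le N,
\end{align*}
with $A_1=\Delta_0+S_1$ and $A_{N+1}=S_N$. The three deadlines of~\cite{gong} are $T_{\min}=\max_kL_k$ and
\begin{align*}
\Tnw&=T_1+\sum_{k=2}^NM_k+C_N=\sum_{k=1}^{N+1}A_k-\sum_{k=1}^NS_k-\Delta_0,\\
\Teq&=(N+1)\max_kA_k-\sum_{k=1}^NS_k-\Delta_0.
\end{align*}
The problem \eqref{eq:prob} is feasible exactly when $T\ge T_{\min}$ (see also \eqref{eq:ab} below), which we assume throughout.

We describe a schedule by the waiting times $w_k=y_k-S_k=c_k-t_k-T_k$ and the excess peaks $v_k=x_k-A_k$. No-wait computing means $w=0$. Write $a^+=\max\{a,0\}$, $a^-=\max\{-a,0\}$, $z=T-\Tnw$, and
\begin{align*}
\delta_k=C_{k-1}-T_k=L_{k-1}-L_k,\quad 2\le k\le N,
\end{align*}
with $\delta_1=\delta_{N+1}=0$. For $2\le k\le N$, substitution gives the idle times of the channel and the server as
\begin{align*}
t_k-t_{k-1}-T_{k-1}&=v_k-w_k+\delta_k^+,\\
c_k-c_{k-1}-C_{k-1}&=v_k-w_{k-1}+\delta_k^-.
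\end{align*}
Also, $t_1=v_1-w_1$ and $T-d_N=v_{N+1}-w_N$, while $\sum_kx_k-\sum_ky_k=T+\Delta_0$. Hence \eqref{eq:prob} is equivalent to
\begin{subequations}\label{eq:vw}
\begin{align}
\min_{v,\,w\ge0}\ &F=\sum_{k=1}^{N+1}v_k(2A_k+v_k)-\sum_{k=1}^Nw_k(2S_k+w_k)\\
\mathrm{s.t.}\ \ &v_k\ge w_k-\delta_k^+,\quad 1\le k\le N,\label{eq:channel}\\
&v_k\ge w_{k-1}-\delta_k^-,\quad 2\le k\le N+1,\label{eq:server}\\
&\textstyle\sum_kv_k-\sum_kw_k=z.\label{eq:sum}
\end{align}
\end{subequations}
Here $v\ge0$ follows from the other constraints, because one of $\delta_k^+,\delta_k^-$ is zero. The schedule is recovered from $t_k=t_{k-1}+x_k-y_k$, and $2\Delta_T=F_0+F$ with $F_0=\sum_kA_k^2-\sum_kS_k^2-\Delta_0^2$. In particular, no-wait computing is feasible exactly when $z\ge0$.

\section{Optimal Transmission and Computing Policy}
In this section, we first locate the packets that may wait. We then derive the threshold for no-wait computing, and finally study the deadlines below it.

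A feasible schedule is called \emph{regular} if $w_1=w_N=0$ and every packet with $w_k>0$ satisfies $c_k=c_{k-1}+C_{k-1}$ and $t_{k+1}=t_k+T_k$. The next lemma uses the monotonicity observed in~\cite[Lemma~1]{gong}.

\begin{lemma}\label{lemma:regular}
The problem \eqref{eq:prob} has a regular optimal schedule.
\end{lemma}
\begin{proof}
By \eqref{eq:bilinear}, $\partial\Delta_T/\partial t_k=d_k-d_{k+1}\le0$ and $\partial\Delta_T/\partial c_k=t_k-t_{k-1}\ge0$. In the compact set of optimal schedules, choose one that minimizes $\sum_kw_k$, and suppose $w_k>0$. If $k=N$ or $t_{k+1}>t_k+T_k$, we can slightly increase $t_k$. If $k=1$ or $c_k>c_{k-1}+C_{k-1}$, we can slightly decrease $c_k$. Either change preserves optimality and lowers $\sum_kw_k$, a contradiction.
\end{proof}

The waiting times of a regular schedule are governed by the sequence $L_1,\dots,L_N$. A pair $(i,j)$ of packets with $j\ge i+2$ is a \emph{valley} if $\max_{i<k<j}L_k<\min\{L_i,L_j\}$. The packets $i<k<j$ are its \emph{interior}. A \emph{block} $b=(i,j,H)$ is a valley together with a height
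\begin{align*}
\max_{i<k<j}L_k<H\le\min\{L_i,L_j\},
\end{align*}
and it is \emph{full} if $H=\min\{L_i,L_j\}$. The block occupies the peaks $I_b=\{i+1,\dots,j\}$ and prescribes
\begin{equation}\label{eq:block}
\begin{aligned}
&w_i=w_j=0,\qquad w_k=H-L_k,\quad i<k<j,\\
&v_k=\min\{w_{k-1},w_k\},\quad k\in I_b.
\end{aligned}
\end{equation}
Thus $v_{i+1}=v_j=0$. For $i+2\le k\le j-1$ we have $w_k-w_{k-1}=\delta_k$, so
\begin{align}
v_k=w_k-\delta_k^+=w_{k-1}-\delta_k^-.\label{eq:inner}
\end{align}
The time saved by the block and its gain in $F$ are
\begin{align*}
s_b&=\sum_{i<k<j}(w_k-v_k),\\
g_b&=\sum_{i<k<j}\big[w_k(2S_k+w_k)-v_k(2A_k+v_k)\big].
\end{align*}

Let $\K=\{1,\dots,N+1\}$. A \emph{block schedule} is given by a set $\B$ of blocks, possibly empty, whose sets $I_b$ are disjoint. It follows \eqref{eq:block} on each block, and all other packets have $w_k=0$. The \emph{free} peaks $J=\K\setminus\bigcup_{b\in\B}I_b$, which always include $1$ and $N+1$, take any values $v_k\ge0$ with
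\begin{align}
\sum_{k\in J}v_k=u\coloneqq z+\sum_{b\in\B}s_b.\label{eq:u}
\end{align}
Its objective value is
\begin{align}
F=\sum_{k\in J}v_k(2A_k+v_k)-\sum_{b\in\B}g_b.\label{eq:Fblock}
\end{align}

\begin{lemma}\label{lemma:block}
(a) There are at most $N-2$ valleys.

(b) On a fixed valley, $s_b$ is positive, $s_b-H$ is constant, and $g_b-H^2$ is affine in $H$.

(c) Every block schedule is feasible, and every regular schedule is a block schedule.
\end{lemma}
\begin{proof}
(a) Let $m$ be the first maximizer of $L_k$ in the interior of a valley $(i,j)$. Then $i$ and $j$ are the nearest indices on either side of $m$ at which $L$ exceeds $L_m$. Hence $m\in\{2,\dots,N-1\}$ determines the valley.

(b) By \eqref{eq:inner},
\begin{align}
s_b=H-L_{i+1}+\sum_{k=i+2}^{j-1}\delta_k^+>0.\label{eq:sb}
\end{align}
The $j-i-1$ interior waiting times and the $j-i-2$ values in \eqref{eq:inner} each equal $H$ plus a constant. So $H^2$ has coefficient one in $g_b$.

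(c) Consider a block schedule. If packet $k$ waits, then both $k$ and $k+1$ lie in $I_b$ for its block $b$. So for $k\in J$, the constraints \eqref{eq:channel} and \eqref{eq:server} follow from $v_k\ge0$. In a block they reduce to $H\le L_i$ at $k=i+1$ and to $H\le L_j$ at $k=j$, and they hold by \eqref{eq:inner} in between. Finally, \eqref{eq:u} is \eqref{eq:sum}.

Now consider a regular schedule and a maximal run $i+1,\dots,j-1$ of waiting packets, so that $w_i=w_j=0$. By regularity, \eqref{eq:server} is tight for $i<k<j$, and \eqref{eq:channel} is tight for $i+1<k\le j$. This gives \eqref{eq:inner}, so $w_k+L_k$ takes a common value $H$ on the run, and $H>L_k$ there. At $k=i+1$ we get $0\le v_{i+1}=-\delta_{i+1}^-$. Hence $v_{i+1}=0$ and $\delta_{i+1}\ge0$, and \eqref{eq:channel} yields $w_{i+1}\le\delta_{i+1}$, i.e., $H\le L_i$. At $k=j$ we get $0\le v_j=-\delta_j^+$. Hence $v_j=0$ and $\delta_j\le0$, and \eqref{eq:server} yields $H\le L_j$. Therefore each run forms a block. Different runs have disjoint sets $I_b$, and \eqref{eq:sum} gives \eqref{eq:u}.
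\end{proof}

Once the blocks are fixed, the free peaks are found by water-filling. For nonempty $J\subseteq\K$ and $u\ge0$, define
\begin{align*}
W_J(u)=\min\Big\{\sum_{k\in J}v_k(2A_k+v_k):v\ge0,\ \sum_{k\in J}v_k=u\Big\}.
\end{align*}
Let $\lambda_J(u)$ be the unique $\lambda\ge\min_{k\in J}A_k$ with $\sum_{k\in J}(\lambda-A_k)^+=u$, and let $\psi_k(\lambda)=((\lambda-A_k)^+)^2$.

\begin{lemma}\label{lemma:water}
The minimum $W_J(u)$ is attained at $v_k=(\lambda_J(u)-A_k)^+$, and
\begin{align}
W_J(u)=\max_{\lambda\in\mathbb R}\Big\{2\lambda u-\sum_{k\in J}\psi_k(\lambda)\Big\},\label{eq:dual}
\end{align}
with the maximum attained at $\lambda_J(u)$. Moreover, $W_J'=2\lambda_J$, and $\lambda_J$ is continuous and piecewise linear with slopes in $(0,1]$.
\end{lemma}
\begin{proof}
For $v\ge0$ we have $v(2A_k+v)\ge2\lambda v-\psi_k(\lambda)$, with equality at $v=(\lambda-A_k)^+$. Summing over $J$ proves the claims about the minimum and the maximum. On an interval where exactly $m\ge1$ of the values $A_k$, $k\in J$, lie below $\lambda=\lambda_J(u)$, both $u-m\lambda$ and $W_J(u)-m\lambda^2$ are constant. Hence $\lambda_J'=1/m$ and $W_J'=2\lambda_J$.
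\end{proof}

\begin{proposition}\label{prop:structure}
For every $T\ge T_{\min}$, there is an optimal block schedule of one of the following types.
\begin{enumerate}
\item[(I)] All blocks are full, and $v_k=(\lambda_J(u)-A_k)^+$ for $k\in J$.
\item[(II)] Exactly one block is not full, and $u=0$.
\end{enumerate}
Type (II) can occur only if $T<\Tnw$.
\end{proposition}
\begin{proof}
By Lemmas~\ref{lemma:regular} and~\ref{lemma:block}, some block schedule is optimal. Suppose two of its blocks are not full, and change their heights by $\theta$ and $-\theta$. For small $|\theta|$ this is again a block schedule with the same free peaks. By Lemma~\ref{lemma:block}(b) and \eqref{eq:Fblock}, $F$ is strictly concave in $\theta$, so $\theta=0$ is not a minimum. Hence at most one block is not full.

Suppose one block $(i,j,H_0)$ is not full and $u>0$. Let its height $H$ range from slightly below $H_0$ up to $\min\{L_i,L_j\}$, and water-fill the free peaks. These schedules are feasible, and their value is
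\begin{align*}
\phi(H)=W_J(u+H-H_0)-H^2+\text{an affine function of }H.
\end{align*}
The slope of $\lambda_J$ is at most one, so $\phi$ is concave. Since $\phi$ is minimized at the interior point $H_0$, it is constant, and the block can be made full at no cost.

When all blocks are full, Lemma~\ref{lemma:water} gives type (I). The remaining case is type (II), where $z=-\sum_bs_b<0$.
\end{proof}

There may be exponentially many sets of full blocks. To decide whether the empty set is best, however, it suffices to try one block at a time. For a full block $b$ and $z\ge0$, define
\begin{align}
D_b(z)=W_{\K\setminus I_b}(z+s_b)-W_\K(z)-g_b.\label{eq:D}
\end{align}
This is the change in $F$ when the best no-wait schedule is replaced by the best schedule whose only block is $b$.

\begin{proposition}\label{prop:threshold}
Each $D_b$ is continuous, strictly increasing and unbounded. Let $z_b=\min\{z\ge0:D_b(z)\ge0\}$ and
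\begin{align}
T^*=\Tnw+\max_{b\text{ full}}z_b,\label{eq:Tstar}
\end{align}
where the maximum is zero if there is no valley. The problem \eqref{eq:prob} has a no-wait optimal schedule if and only if $T\ge T^*$. In that case, with $\lambda=\lambda_\K(T-\Tnw)$, an optimal schedule is
\begin{align}
t_k^*=\sum_{l=1}^k\big(\max\{A_l,\lambda\}-S_l\big)-\Delta_0,\quad c_k^*=t_k^*+T_k.\label{eq:opt}
\end{align}
The threshold $T^*$ can be computed with $O(N^2)$ arithmetic operations, comparisons and square roots.
\end{proposition}
\begin{proof}
Firstly, we study $D_b$. At $\mu=\lambda_{\K\setminus I_b}(z+s_b)$ we have $\sum_{k\in\K}(\mu-A_k)^+\ge z+s_b>z$. Hence $\mu>\lambda_\K(z)$, and $D_b'(z)=2(\mu-\lambda_\K(z))>0$. For large $z$, $D_b$ is quadratic with leading coefficient $1/|\K\setminus I_b|-1/|\K|>0$, so it is unbounded.

Secondly, we prove the equivalence. No-wait computing is infeasible for $z<0$, so let $z\ge0$. Then $T\ge T^*$ holds if and only if $D_b(z)\ge0$ for every full block $b$. Define
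\begin{align*}
G(\mu)&=2\mu z-\sum_{k\in\K}\psi_k(\mu),\\
h_b(\mu)&=2\mu s_b+\sum_{k\in I_b}\psi_k(\mu)-g_b.
\end{align*}
Each $h_b$ is increasing. By \eqref{eq:Fblock} and \eqref{eq:dual}, the best value of $F$ for a set $\B$ of full blocks with disjoint sets $I_b$ is
\begin{align}
V(\B)=\max_\mu\Big\{G(\mu)+\sum_{b\in\B}h_b(\mu)\Big\}.\label{eq:V}
\end{align}
By Proposition~\ref{prop:structure}, the optimal value of \eqref{eq:vw} is $\min_\B V(\B)$. The best no-wait value is $V(\emptyset)=W_\K(z)$, attained by \eqref{eq:opt}, and $V(\{b\})-V(\emptyset)=D_b(z)$. Hence no-wait computing is not optimal if some $D_b(z)$ is negative.

Conversely, assume that $D_b(z)\ge0$ for all full blocks, and take a nonempty $\B$. For $b\in\B$, let $\mu_b$ maximize $G+h_b$. Then
\begin{align*}
G(\mu_b)+h_b(\mu_b)\ge V(\emptyset)\ge G(\mu_b),
\end{align*}
so $h_b(\mu_b)\ge0$. Choose $a\in\B$ with the largest $\mu_a$. By monotonicity, $h_b(\mu_a)\ge0$ for all $b\in\B$. Evaluating \eqref{eq:V} at $\mu_a$ gives
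\begin{align*}
V(\B)\ge G(\mu_a)+h_a(\mu_a)\ge V(\emptyset).
\end{align*}
Therefore \eqref{eq:opt} is optimal.

Finally, the valleys can be listed in $O(N^2)$ operations by running maxima. Each $D_b$ is piecewise quadratic with $O(N)$ pieces. Once the $A_k$ are sorted, $s_b$, $g_b$ and the ordered list of pieces are found in $O(N)$ operations, and $z_b$ requires at most one quadratic equation. Lemma~\ref{lemma:block}(a) gives the total.
\end{proof}

The threshold also has an upper bound that requires no equation to be solved.

\begin{corollary}\label{coro:explicit}
If there is no valley, then $T^*=\Tnw=T_{\min}$. Otherwise, let $\lambda^\dagger$ be the maximum of $S_k+\delta_k^+/2$ over the packets that are interior to some valley. Then
\begin{align}
T^*\le\Tnw+\sum_{k\in\K}(\lambda^\dagger-A_k)^+\le\Teq.\label{eq:explicit}
\end{align}
\end{corollary}
\begin{proof}
Without valleys, Proposition~\ref{prop:structure} gives a no-wait schedule at $T=T_{\min}$, which proves the first claim. The second inequality in \eqref{eq:explicit} holds because $A_k=S_k+\delta_k^++T_{k-1}$ for $2\le k\le N$, so that $\lambda^\dagger\le\max_kA_k$.

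For the first inequality, take $z=\sum_k(\lambda^\dagger-A_k)^+$ and $\lambda=\lambda_\K(z)\ge\lambda^\dagger$. Since $G(\lambda)=V(\emptyset)$, it suffices to show $h_b(\lambda)\ge0$ for each full block $b=(i,j,H)$. Put $e_k=\lambda-S_k$, so that $e_k\ge\delta_k^+/2$ for $i<k<j$, and let
\begin{align*}
q(v,p)=v^2-2vp+(p^+)^2=(v-p)^2-(p^-)^2.
\end{align*}
For $v\ge0$, the function $q(v,\cdot)$ is nonnegative, and it is non-increasing on $(-\infty,v]$. We have
\begin{align*}
h_b(\lambda)\ge\sum_{i<k<j}\big[q(v_k,\lambda-A_k)+w_k(2e_k-w_k)\big].
\end{align*}
A term with $w_k\le2e_k$ is nonnegative. If $w_k>2e_k$, then $w_k>\delta_k^+$, so $k\ne i+1$ and $v_k=w_k-\delta_k^+$. As $\lambda-A_k\le e_k-\delta_k^+\le v_k$,
\begin{align*}
q(v_k,\lambda-A_k)&\ge(w_k-e_k)^2-((\delta_k^+-e_k)^+)^2\\
&\ge(w_k-e_k)^2-e_k^2=-w_k(2e_k-w_k).
\end{align*}
So this term is nonnegative as well.
\end{proof}

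For $T\ge\Teq$, the schedule \eqref{eq:opt} is the equal-peak schedule of~\cite{gong}, which is therefore optimal among all schedules. The new range of deadlines can be much wider. If $\Delta_0=0$, $C_N=1$ and all other service times equal a small $\epsilon$, there is no valley, and $T^*=1+N\epsilon$ while $\Teq=N+3\epsilon$.

We now turn to deadlines below $T^*$. As long as $T\ge\Tnw$, the schedule \eqref{eq:opt} is still the best no-wait schedule. Denote its value by $\Delta_T^{\mathrm{nw}}$.

\begin{proposition}\label{prop:two}
If $T\ge\Tnw$, then $\Delta_T^{\mathrm{nw}}\le2\Delta_T^*$. No smaller constant holds for all instances.
\end{proposition}
\begin{proof}
Take an optimal block schedule. Set $\hat x_k=x_k$ for $k\in J$ and $\hat x_k=A_k$ otherwise. Since $\sum_k(\hat x_k-A_k)=u\ge z$ and $W_\K$ is increasing,
\begin{align}
2\Delta_T^{\mathrm{nw}}\le\sum_k\hat x_k^2-\sum_kS_k^2-\Delta_0^2.\label{eq:hat}
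\end{align}
By \eqref{eq:squares}, $4\Delta_T^*=\sum_{k\in\K}E_k$, where
\begin{align*}
E_1&=2x_1^2-y_1^2-2\Delta_0^2\ge\hat x_1^2-\Delta_0^2,\\
E_k&=2x_k^2-y_{k-1}^2-y_k^2,\quad 2\le k\le N,\\
E_{N+1}&=2x_{N+1}^2-y_N^2\ge\hat x_{N+1}^2.
\end{align*}
The two inequalities use $x_1\ge\Delta_0+y_1$ and $x_{N+1}\ge y_N$. For $2\le k\le N$, we claim that
\begin{align}
E_k\ge2\hat x_k^2-(A_k-C_k)^2-(A_k-T_{k-1})^2.\label{eq:Ek}
\end{align}
If $k\in J$, this follows from $y_{k-1}=S_{k-1}\le A_k-C_k$ and $y_k=S_k\le A_k-T_{k-1}$. Otherwise, feasibility gives $E_k\ge2x_k^2-(x_k-C_k)^2-(x_k-T_{k-1})^2$. This bound is increasing in $x_k$, and $x_k\ge A_k=\hat x_k$, so \eqref{eq:Ek} holds again. Next,
\begin{align*}
A_k^2-(A_k-C_k)^2-(A_k-T_{k-1})^2=2T_{k-1}C_k-M_k^2,
\end{align*}
so \eqref{eq:Ek} implies $E_k\ge\hat x_k^2-M_k^2$. Since $\sum_{k=2}^NM_k^2\le\sum_{k=2}^N(C_{k-1}^2+T_k^2)\le\sum_kS_k^2$, summing and using \eqref{eq:hat} gives $4\Delta_T^*\ge2\Delta_T^{\mathrm{nw}}$.

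For tightness, let $\Delta_0=0$ and $T=\Tnw$. Let the pairs $(T_k,C_k)$ be $(\epsilon,1),(\epsilon,\epsilon),(1,\epsilon)$, followed by $n$ copies of $(\epsilon,\epsilon)$. As $\epsilon\to0$, the values $A_1,\dots,A_4$ tend to one and the other $n$ values $A_k$ tend to zero. Thus $2\Delta_T^{\mathrm{nw}}=F_0\to2$. The full block on the valley $(1,3)$ has $s_b\to1$ and $g_b\to1$. Spreading $s_b$ evenly over the last $n$ peaks gives a schedule with $2\Delta_T\to1+1/n$. Letting $n$ grow completes the proof.
\end{proof}

Testing single blocks tells us whether waiting helps. Choosing the best set of blocks is much harder.

\begin{proposition}\label{prop:hard}
It is NP-hard to decide whether $\Delta_T^*$ is at most a given number. This holds even if the service times and the deadline are integers, $\Delta_0=0$, all transmission times are equal, and $T>\Tnw$.
\end{proposition}
\begin{proof}
We reduce from the NP-complete Subset Sum problem~\cite{garey}. Given positive integers $a_1,\dots,a_n$ with sum $\sigma$ and an integer $0<\kappa<\sigma$, it asks whether some subset sums to $\kappa$. Set $N=2n+1$, $\Delta_0=0$, $T_k=5\sigma$ for all $k$, $C_N=\sigma$, and
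\begin{align*}
C_{2r-1}=5\sigma+2a_r,\quad C_{2r}=3\sigma-a_r,\quad 1\le r\le n.
\end{align*}
Choose $T$ so that $z=2\sigma-2\kappa>0$.

Here $\delta_{2r}=2a_r$ and $\delta_{2r+1}=-2\sigma-a_r$. A valley $(i,j)$ needs $\delta_{i+1}>0$, so $i=2r-1$ for some $r$. Since $L_{2r+1}-L_{2r-1}=2\sigma-a_r>0$, the valleys are exactly the pairs $(2r-1,2r+1)$. In a block schedule, therefore, the odd packets do not wait and $0\le w_{2r}\le2a_r$, with the upper value taken by a full block.

Furthermore, $S_{2r}=8\sigma-a_r$, $A_{N+1}=6\sigma$, and $A_k>10\sigma$ for $k\le N$. By \eqref{eq:sum}, every block schedule satisfies
\begin{align*}
F-16\sigma z+4\sigma^2={}&\sum_{k=1}^Nv_k(2A_k-16\sigma+v_k)\\
&+(v_{N+1}-2\sigma)^2+\sum_{r=1}^nw_{2r}(2a_r-w_{2r}).
\end{align*}
All terms on the right are nonnegative. They all vanish if and only if $v_1=\dots=v_N=0$, $v_{N+1}=2\sigma$, and $w_{2r}\in\{0,2a_r\}$ for each $r$. In that case \eqref{eq:sum} gives $\sum_rw_{2r}=2\kappa$, so a subset sums to $\kappa$. Conversely, given such a subset, its full blocks together with these values of $v$ form a block schedule. Since some block schedule is optimal, the subset exists if and only if $2\Delta_T^*\le F_0+16\sigma z-4\sigma^2$.
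\end{proof}

Unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule extends \eqref{eq:opt} to all deadlines. The last result shows that the problem is only weakly NP-hard and can be approximated to any accuracy.

\begin{proposition}\label{prop:alg}
Let $T\ge T_{\min}$.

(a) For $0<\epsilon\le1$, a feasible schedule with $\Delta_T\le(1+\epsilon)\Delta_T^*$ can be found in $O(N^3/\epsilon^2)$ arithmetic operations. For rational data this is an FPTAS.

(b) If $T$, $\Delta_0$ and all $T_k$, $C_k$ are integers, an optimal schedule can be found in $O(N^4T^2)$ arithmetic operations.
\end{proposition}
\begin{proof}
Let $R_k=\sum_{l>k}C_l$, and use the variables
\begin{align*}
\alpha_k=t_k-\sum_{l<k}T_l,\qquad\beta_k=T-d_k-R_k.
\end{align*}
The constraints of \eqref{eq:prob} become
\begin{equation}\label{eq:ab}
\begin{gathered}
0\le\alpha_1\le\dots\le\alpha_N,\qquad\beta_1\ge\dots\ge\beta_N\ge0,\\
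\alpha_k+\beta_k\le T-L_k,\quad 1\le k\le N.
\end{gathered}
\end{equation}
For a step $0<\eta\le T$, restrict each $\alpha_k$ to the multiples of $\eta$ in $[0,T]$. Restrict each $\beta_k$ to zero and the nonnegative numbers $T-L_1-l\eta$, $l=0,1,\dots$.

Firstly, we find the best schedule on these grids. Let $f_k(\alpha,\beta)$ be the largest sum of the first $k$ terms of the summation in \eqref{eq:bilinear}, subject to the constraints on packets $1,\dots,k$ and $(\alpha_k,\beta_k)=(\alpha,\beta)$. If $\alpha+\beta>T-L_k$, then $f_k(\alpha,\beta)=-\infty$. Otherwise, $f_1(\alpha,\beta)=(\alpha+\Delta_0)(\beta+R_1)$, and for $k\ge2$,
\begin{align*}
f_k(\alpha,\beta)={}&(\alpha+T_{k-1})(\beta+R_k)\\
&+\max_{\alpha'\le\alpha}\Big\{\max_{\beta'\ge\beta}f_{k-1}(\alpha',\beta')-\alpha'(\beta+R_k)\Big\}.
\end{align*}
Both maxima are running maxima, so each table takes $O((T/\eta)^2)$ operations. Maximizing $f_N$ and backtracking gives the best grid schedule in $O(N(T/\eta)^2)$ operations.

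Secondly, we prove (a). Take a regular optimal schedule and round every $\alpha_k$ and $\beta_k$ down to its grid. Rounding down is monotone, so \eqref{eq:ab} is preserved. Rounding $\beta_k$ delays $d_k$ by some $\theta_k\in[0,\eta)$. By \eqref{eq:bilinear}, this adds at most $\eta T+\Delta_0\theta_1$ to $\Delta_T$. Rounding the $\alpha_k$ afterwards lowers $U(t)$ by at most $\eta$ at every $t$, which adds at most $\eta T$.

If $t_1=0$, then $w_1=0$ gives $\beta_1=T-L_1$, so $\theta_1=0$. If $t_1>0$, it is feasible to decrease $t_1$ and $c_1$ by the same small amount, which moves that amount from $x_1$ to $x_2$. Optimality and \eqref{eq:squares} then give $\Delta_0\le x_1\le x_2\le T$. In both cases, the total loss is at most $3\eta T$.

The deliveries cut $[0,T]$ into $N+1$ intervals, and on each of them the age is nonnegative and has unit slope. By the Cauchy--Schwarz inequality, $\Delta_T^*\ge T^2/(2N+2)$. Hence $\eta=\epsilon T/(6N+6)$ proves (a). For rational data and $\epsilon$, all table entries have polynomial bit length.

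Finally, we prove (b). With integer data, a full block has integer $H$, $w_k$, $v_k$ and $s_b$. In a schedule of type (I), $u$ is therefore an integer, and $\lambda_J(u)$ is a multiple of $1/m$ for some $m\le N+1$. In a schedule of type (II), $u=0$ and \eqref{eq:sb} force the remaining height to be an integer. By Proposition~\ref{prop:structure}, some optimal schedule thus has all its time instants in $\frac1m\mathbb Z$ for one $m\le N+1$. Running the recursion with $\eta=1,1/2,\dots,1/(N+1)$ and keeping the best result proves (b).
\end{proof}

\section{Numerical Results}
In this section, we evaluate the formulas on two instances. All values are exact.

Firstly, consider the instance of~\cite{gong}, with times in seconds. It has $\Delta_0=1$, transmission times $(0.5,0.1,0.3,0.7,0.4)$ and computing times $(0.2,0.4,0.3,0.6,0.8)$. We obtain
\begin{align*}
L&=(2.8,\,2.7,\,2.6,\,3.0,\,2.8),\\
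A&=(1.7,\,1.1,\,0.8,\,1.6,\,2.1,\,1.2),
\end{align*}
so $T_{\min}=3$, $\Tnw=3.2$ and $\Teq=7.3$. The valleys are $(1,4)$ and $(2,4)$, and $\lambda^\dagger=0.65$ is below every $A_k$. Corollary~\ref{coro:explicit} gives $T^*=3.2$. Hence \eqref{eq:opt} is globally optimal for all $T\ge3.2$, whereas the equal-peak formula needs $T\ge7.3$. At $T=5$, for example, the water level is $1.625$ and the generation times are $(0,1.125,2.15,2.475,3.375)$.

Secondly, let $\Delta_0=0$, with transmission times $(1,4,6)$ and computing times $(6,4,1)$. Then $L=(12,10,12)$ and $A=(7,11,11,7)$, so $T_{\min}=12$, $\Tnw=14$ and $\Teq=22$. The only full block has $w_2=s_b=2$ and $g_b=36$. For $0\le z\le8$ we have $D_b(z)=2z-6$, so $T^*=17$, strictly between $\Tnw$ and $\Teq$. The bound \eqref{eq:explicit} gives $18$.

\begin{table}[t]
\centering
\caption{$\Delta_T$ for the second instance}\label{tab:example}
\begin{tabular}{lccccc}
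\toprule
Deadline $T$&14&15&16&17&18\\
\midrule
Best no-wait schedule&89&96.25&104&112.25&121\\
Best full-block schedule&86&94.25&103&112.25&122\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:example} compares the two candidates of Proposition~\ref{prop:structure}. At $T=14$, the no-wait schedule is $t=(0,3,7)$, $c=(1,7,13)$, while an optimal schedule is $t=(1,2,6)$, $c=(2,8,12)$. Letting the second packet wait for two time units remains optimal up to $T=17$. There the optimal waiting time jumps to zero.

\section{Conclusion}
In this paper, we have studied average AoI minimization at every feasible deadline for a fixed sequence of packets with deterministic transmission and computing times. Packets need to wait only inside valleys of the sequence $L_k$, and testing one valley at a time gives the exact threshold from which no-wait computing is optimal. Below the threshold, the best no-wait schedule, if there is one, loses at most a factor of two. Exact optimization is then weakly NP-hard, and an FPTAS is available. Systems with more than two stages, and schedules that may reorder or drop packets, remain to be studied.

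\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012, pp. 2731--2735.
\bibitem{mao} Y. Mao, C. You, J. Zhang, K. Huang, and K. B. Letaief, ``A survey on mobile edge computing: The communication perspective,'' \emph{IEEE Commun. Surveys Tuts.}, vol. 19, no. 4, pp. 2322--2358, 2017.
\bibitem{cloud} A. Arafa, R. D. Yates, and H. V. Poor, ``Timely cloud computing: Preemption and waiting,'' arXiv:1907.05408, 2019.
\bibitem{zou} P. Zou, O. Ozel, and S. Subramaniam, ``Optimizing information freshness through computation-transmission tradeoff and queue management in edge computing,'' \emph{IEEE/ACM Trans. Netw.}, vol. 29, no. 2, pp. 949--963, 2021.
\bibitem{kuang} Q. Kuang, J. Gong, X. Chen, and X. Ma, ``Analysis on computation-intensive status update in mobile edge computing,'' \emph{IEEE Trans. Veh. Technol.}, vol. 69, no. 4, pp. 4353--4366, 2020.
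\bibitem{zhu1} J. Zhu and J. Gong, ``Online scheduling of transmission and processing for AoI minimization with edge computing,'' arXiv:2202.06193, 2022.
\bibitem{zhu2} J. Zhu and J. Gong, ``Optimizing peak age of information in MEC systems: Computing preemption and non-preemption,'' arXiv:2404.02700, 2024.
\bibitem{he} Q. He, D. Yuan, and A. Ephremides, ``Optimal link scheduling for age minimization in wireless systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 7, pp. 5381--5394, 2018.
\bibitem{arafa1} A. Arafa and S. Ulukus, ``Age-minimal transmission in energy harvesting two-hop networks,'' in \emph{Proc. IEEE Globecom}, 2017.
\bibitem{arafa2} A. Arafa and S. Ulukus, ``Timely updates in energy harvesting two-hop networks: Offline and online policies,'' \emph{IEEE Trans. Wireless Commun.}, vol. 18, no. 8, pp. 4017--4030, 2019.
\bibitem{gong} J. Gong, Q. Kuang, and X. Chen, ``Joint transmission and computing scheduling for status update with mobile edge computing,'' in \emph{Proc. IEEE ICC}, 2020, arXiv:2002.09719.
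\bibitem{boyd} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}. Cambridge University Press, 2004.
\bibitem{sahni} S. Sahni, ``Computationally related problems,'' \emph{SIAM J. Comput.}, vol. 3, no. 4, pp. 262--279, 1974.
\bibitem{more} J. J. Mor\'e and S. A. Vavasis, ``On the solution of concave knapsack problems,'' \emph{Math. Program.}, vol. 49, pp. 397--411, 1991.
\bibitem{ibarra} O. H. Ibarra and C. E. Kim, ``Fast approximation algorithms for the knapsack and sum of subset problems,'' \emph{J. ACM}, vol. 22, no. 4, pp. 463--468, 1975.
\bibitem{garey} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}. W. H. Freeman, 1979.
\end{thebibliography}

\end{document}
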